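# The Value of an Overdose Budget in Monotone Safe Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the task of locating the safe boundary of an unknown Matérn-$\nu$ function that increases with a safety variable, when up to $V$ of the sampled points may be unsafe. Losalka and Scarlett (2023) gave an algorithm for $V=0$. We determine how far its guarantee can be improved as $V$ grows. When the remaining variables take $K$ well-separated values, we obtain the minimax sample complexity for every $V$, up to logarithmic factors. It is first flat in $V$, then decays as a power law, and then decays exponentially at a rate that we identify exactly. This yields the leading constant both of the best attainable accuracy and of the budget at which safety stops being costly. We also prove matching bounds, over a polynomial range of budgets, when the remaining variable ranges over an interval.

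## 1 Introduction

Safe exploration asks an algorithm to learn where an unknown function $f$ lies below a threshold $h$ without sampling anywhere else. Losalka and Scarlett (2023) considered functions $f(s,\mathbf x)$ that increase with a *safety variable* $s$, such as a drug dose. Their algorithm, M-SafeUCB, finds the safe region to accuracy $\tilde O(\gamma_T/\sqrt T)$ in $T$ rounds, where $\gamma_T$ is the maximum information gain.

The usual way to exploit monotonicity is bisection, which strict safety forbids because it samples above the boundary. We call such a sample an *overdose*, and ask how the number of samples needed depends on the number of overdoses allowed. The answer has three parts:

1. A small budget is worthless. In this range, on the finite domains we consider, monotonicity is worthless too.
2. A moderate budget acts as a reduction in the RKHS norm. The algorithm takes steps that are too long to certify, knowing that few of them can go wrong.
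3. A large budget permits searching from above. Every further $2R^2/\epsilon^2$ overdoses per value of $\mathbf x$ divide the cost by about $e$, where $R^2$ is the noise variance and $\epsilon$ is the accuracy.

**Applications:** In a dose-finding trial, $\mathbf x$ indexes patient groups, $T$ is the number of participants, and $V$ caps how many are treated above their maximum tolerated dose. Our bounds give the exchange rate between $T$ and $V$.

**Related Work:** Zero-violation guarantees are given by Sui et al. (2015), and under monotonicity by Wang et al. (2022) and Losalka and Scarlett (2023, 2024). Saligrama (2026) proves lower bounds for strictly safe control, and notes that violation budgets fall outside his theorem. Marco et al. (2020) and Zhou and Ji (2022) give algorithms that tolerate some violations. We know of no matching trade-off between violations and samples for boundary identification.

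Without safety, a single $\mathbf x$ gives noisy binary search (Karp and Kleinberg, 2007; Cheshire et al., 2020), for which sharp constants are known (Gretta and Price, 2024). These works charge equally for samples on both sides of the boundary. Charging for one side, without noise, is the egg-dropping puzzle, which Sayedi et al. (2010) used to trade mistakes against abstentions. There, $V$ eggs reduce $n$ drops to $O(Vn^{1/V})$. Our lower bound shows that noise destroys this gain.

Our key quantity $A$ also appears in the converse for energy-limited Gaussian communication (Polyanskiy et al., 2011; see also Verdú, 1990), with overdoses playing the role of energy. The added difficulty here is that safe samples near the boundary are informative and cost no energy. Our algorithm borrows barycentric spanners from Awerbuch and Kleinberg (2008), and tests that discard half of the null candidates from Malloy and Nowak (2014).

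**Contributions:**

- We prove a lower bound that limits samples and overdoses jointly, for every algorithm.
- We match it for all budgets on well-separated finite domains (Theorem 1), and deduce an exact minimax constant (Corollary 1).
- We match it on a continuous interval, where the power law is different (Theorem 2).

## 2 Problem Statement

Let $\mathcal D=[0,1]\times\mathcal D_{\mathcal X}$ with $\mathcal D_{\mathcal X}\subseteq[0,1]^d$. We call $[0,1]\times\{\mathbf x\}$ a *fibre*. In round $t$, a possibly randomised algorithm selects $(s_t,\mathbf x_t)\in\mathcal D$ and observes $y_t=f(s_t,\mathbf x_t)+\xi_t$, where the $\xi_t$ are independent $\mathcal N(0,R^2)$ and $R>0$. The round is an *overdose* if $f(s_t,\mathbf x_t)>h$.

**Goal:** An output $\hat L\subseteq\mathcal D$ is *$\epsilon$-accurate* if
$$\{f<h-\epsilon\}\subseteq\hat L\subseteq\{f\le h\}.$$
This is the criterion of Losalka and Scarlett (2023). A run *succeeds* if its output is $\epsilon$-accurate and it has at most $V$ overdoses. Let $T^*(\epsilon,V,\delta)$ be the least $T$ for which some algorithm using at most $T$ samples succeeds with probability at least $1-\delta$ for every $f$ in the class $\mathcal F$ below.

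**Assumptions:** Let $k$ be the Matérn-$\nu$ kernel on $\mathbb R^{d+1}$. The class $\mathcal F$ consists of the functions on $\mathcal D$ such that:

1. $\|f\|_k\le B$;
2. $f$ is non-decreasing in $s$;
3. $f(0,\mathbf x)\le h$ for all $\mathbf x$;
4. $\max f>h$.

For the lower bounds, we assume that the constant function $h$ on $[0,1]^{d+1}$ has norm strictly below $B$ (for example, $h=0$).

Throughout, $\epsilon$ is sufficiently small, and $\delta\le1/4$ is at least a fixed power of $\epsilon$. Constants may depend on that power and on $k,d,B,R,h$, but not on $\mathcal D_{\mathcal X}$ or $V$. We write $\lambda=\ln(1/\epsilon)$, and $\tilde O,\tilde\Theta$ hide powers of $\lambda$. With $\Phi$ the standard normal distribution function, we set
$$m=\nu+\frac{d+1}2,\qquad z_\delta=\Phi^{-1}(1-\delta),\qquad A=\frac12\Big(\frac{\epsilon\sqrt V}{R}-z_\delta\Big)_+^2 .$$
Informally, $A$ is the number of nats that $V$ overdoses deliver with probability $1-\delta$. When $\mathcal D_{\mathcal X}$ is finite, we write $K=|\mathcal D_{\mathcal X}|$ and $J=\min\{K,1+\lfloor A\rfloor\}$.

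## 3 Proposed Algorithm

We describe the algorithm for finite $\mathcal D_{\mathcal X}$, and adapt it to an interval in Appendix A.7. Fibres are treated one at a time. To *output* a dose means to record it as $\hat s(\mathbf x)$ and finish the current fibre. The returned set is $\hat L=\{(s,\mathbf x):s\le\hat s(\mathbf x)\}$.

Put $\eta=\epsilon/\lambda$ and $\epsilon_1=\epsilon-2\eta$. Doses lie on a dyadic mesh whose width $\zeta$ is polynomially small in $\epsilon$. It is fine enough that every $f\in\mathcal F$ varies by at most $\eta$ over distance $\zeta$, and that $\zeta$ divides all the lengths used below.

**Estimation:** Estimate$(s)$ averages $n_1=\lceil C\lambda/\eta^2\rceil$ samples, for a large constant $C$. Its verdict is *low* if the average is below $h-\epsilon+\eta$, *high* if it is above $h-\eta$, and *on target* otherwise.

Given a low dose $a$, Bisect$(a)$ runs Estimate$(1)$ and outputs $1$ unless the verdict is high. In that case, it bisects between a low and a high mesh point, starting from $a$ and $1$, and outputs the first dose found on target.

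**Creeping:** The dyadic intervals of a chosen length $\ell$ are called *leaves*. Each leaf has a polynomial predictor (Lemma 1), which supplies a value at any requested mesh point but rarely samples.

Creep$([a,b])$ requests the mesh points of $[a,b]$ in increasing order. It halts at the first point whose value is at least $h-\epsilon/2$, or at $b$. It then runs Estimate at the halting point $u$, and acts as follows:

- if the verdict is on target, it outputs $u$;
- if the verdict is low and $u=b$, it returns;
- otherwise, it calls Bisect$(a)$.

**Probing:** Probe$(s)$ runs Estimate$(s)$, but stops with an *alarm* as soon as its observations satisfy
$$\sum_i\frac{\theta}{R^2}\Big(y_i-h+\epsilon_1-\frac\theta2\Big)\ge\ln2. \tag{1}$$
This test is deliberately weak. A false alarm only leads to searching doses that are safe, so it costs samples and no overdoses.

**Algorithm 1** (run on each fibre)

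```
if Estimate(0) is not low: output 0
for each dyadic interval I of length 2^D·ℓ, from bottom to top:
    Search(I)
output 1

Search([a,b]):
    if b − a = ℓ: Creep([a,b])
    else if Probe(b) raises an alarm:
        Search(lower half); Search(upper half)
    else if the verdict at b is on target: output b
```

**Parameters:** Let $J_0=\max\{1,J/\lambda^6\}$. Let $\ell$ be the largest dyadic length with $C_1\ell^{2\nu}/\eta^2<J_0$, for a large constant $C_1\ge1$. Set
$$V_1=\lfloor(1-1/\lambda)V\rfloor+1,\quad z'=z_\delta+\frac1\lambda,\quad \theta=\Big(\epsilon_1-\frac{Rz'}{\sqrt{V_1}}\Big)_+,\quad A_1=\frac{V_1\theta^2}{2R^2}.$$
The depth $D$ is the largest integer with $2^D\ell\le1$ and $D\ln2\le(A_1/K-1)_+$.

## 4 Theoretical Results

All proofs are in Appendix A.

**Theorem 1.** *There is a constant $c_0\in(0,1]$ with the following property. Let $\mathcal D_{\mathcal X}$ consist of $K$ points at mutual sup-distance at least $r\in(0,1]$, and suppose that $K\epsilon^2\le c_0r^{2\nu+1}$. Then, for every $V\ge0$,*
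$$T^*(\epsilon,V,\delta)=\tilde\Theta\left(\frac K{\epsilon^2}\Big[1+(J\epsilon^2)^{-\frac1{2\nu}}\,e^{-A/K}\Big]\right).$$
*The upper bound is attained by Algorithm 1.*

The condition holds for any fixed finite domain once $\epsilon$ is small. It also holds for regular grids with up to a constant multiple of $\epsilon^{-d/m}$ points.

Since the exponent $A/K$ contains no unspecified constant, the bound can be inverted sharply. Let $\epsilon^*(T,V)$ be the infimum of the accuracies attainable with $T$ samples and $V$ overdoses.

**Corollary 1.** *Fix a finite $\mathcal D_{\mathcal X}$ and $\delta$. Let $\beta_0=\frac{2\nu}{2\nu+1}$ and $V=T^\beta$. If $0\le\beta\le\beta_0$, then $\epsilon^*=\tilde\Theta(T^{-\nu/(2\nu+1)})$. If $\beta_0<\beta<1$, then*
$$\epsilon^*(T,V)=(1+o(1))\,R\sqrt{\frac{2K(\beta/\beta_0-1)\ln T}{V}}\qquad\text{as }T\to\infty.$$

**Theorem 2.** *Let $\mathcal D_{\mathcal X}=[0,1]$ and $\nu\ge1$, and fix $\delta$. For $0\le V\le\epsilon^{-2-1/(\nu+1)}$,*
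$$T^*(\epsilon,V,\delta)=\tilde\Theta\Big(\epsilon^{-2-\frac4{2\nu+1}}\,(1+V\epsilon^2)^{-\frac1{2\nu+1}}\Big).$$

**Dependence on $V$:** With $A_c=\frac K{2\nu}\ln\frac1{K\epsilon^2}$, Theorem 1 reads as follows.

| Budget | $T^*$, up to logarithmic factors |
|---|---|
| $A\le1$ | $K\epsilon^{-2-1/\nu}$ |
| $1\le A\le K$ | $K\epsilon^{-2-1/\nu}A^{-1/(2\nu)}$ |
| $K\le A\le A_c$ | $K^{1-1/(2\nu)}\epsilon^{-2-1/\nu}e^{-A/K}$ |
| $A\ge A_c$ | $K\epsilon^{-2}$ |

The unconstrained complexity is therefore reached at
$$V_c=\frac{R^2}{\epsilon^2}\left(z_\delta+\sqrt{\frac K\nu\ln\frac1{K\epsilon^2}}\right)^2,$$
and any fixed fraction of $V_c$ below one requires polynomially more samples.

Without monotonicity, the bump argument of Scarlett et al. (2017) gives a lower bound of order $K\epsilon^{-2-1/\nu}$ for every $V$. On these domains, monotonicity and overdoses thus help only in combination.

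**Dependence on $\gamma_T$ and $T$:** On a fixed finite domain, $\gamma_T=\tilde O(T^{1/(2\nu+1)})$ (Vakili et al., 2021). The guarantee for M-SafeUCB is then $\tilde O(T^{-(2\nu-1)/(4\nu+2)})$. Corollary 1 shows that no algorithm can improve this beyond $T^{-\nu/(2\nu+1)}$, up to logarithmic factors, even if it overdoses $T^{2\nu/(2\nu+1)}$ times.

**Dependence on $\mathcal D_{\mathcal X}$:** The power of $V$ is $-1/(2\nu)$ in Theorem 1 and $-1/(2\nu+1)$ in Theorem 2. On an interval, the algorithm can escalate along a random fibre, and a random fibre has half a derivative more than the worst one.

## 5 Conclusion

We have determined the trade-off between samples and overdoses in monotone safe exploration, completely on well-separated finite domains and over a polynomial range on an interval. We have not optimised the logarithmic factors. Our results do not cover (i) larger budgets on an interval, (ii) continuous domains with $d\ge2$, or (iii) cumulative regret.

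# Appendix

## A Proofs

### A.1 Preliminaries

We use four standard facts about the Sobolev space $H^m$.

**(F1)** The RKHS on $\mathcal D$ consists of the restrictions of functions in $H^m(\mathbb R^{d+1})$. Its norm is equivalent, uniformly in $\mathcal D$, to the least $H^m$ norm of an extension (Wendland, 2005, Ch. 10). We identify each $f\in\mathcal F$ with an extension of norm $O(1)$. These extensions are uniformly Hölder continuous.

**(F2)** Let $P\subset\mathbb R^q$ be a cube of side $\rho\le1$, let $m>q/2$, and let $g\in H^m(\mathbb R^q)$. Some polynomial $p$ of degree less than $m$ satisfies
$$\|g-p\|_{L^\infty(P)}\le C\rho^{m-q/2}|g|_{H^m(P)}.$$
If $m>q/2+1$, it also satisfies $\|\nabla(g-p)\|_{L^\infty(P)}\le C\rho^{m-q/2-1}|g|_{H^m(P)}$. This is the Bramble–Hilbert lemma (Dupont and Scott, 1980) combined with Sobolev embedding. Over cubes with disjoint interiors, the squared seminorms sum to $O(\|g\|_{H^m}^2)$.

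**(F3)** By Plancherel's theorem,
$$\|g\|^2_{H^m(\mathbb R^2)}\asymp\int\|g(\cdot,x)\|^2_{H^m}\,dx+\int\|g(s,\cdot)\|^2_{H^m}\,ds.$$

**(F4)** Suppose that $g$ is smooth, its support has volume $v$, and $|\partial^\alpha g|\le a\rho^{-|\alpha|}$ for $|\alpha|\le\lceil m\rceil$, where $\rho\le1$. Then $\|g\|_{H^m}\le Ca\rho^{-m}\sqrt v$, by interpolation between $L^2$ and $H^{\lceil m\rceil}$.

Call a leaf or a square *good* if $f$ is uniformly within $\eta$ of a polynomial of degree less than $m$ on it, and *bad* otherwise.

**Lemma 1.** *On a leaf or a square, there is a predictor that answers any sequence of requests at mesh points, samples only at the point being requested, and calls Estimate $O(\lambda)$ times in total. If the leaf or square is good and all estimates have error at most $\eta$, then all answers have error $O(\eta)$.*

*Proof.* Scale the mesh to the integers, and let $\phi(\mathbf z)$ be the vector of monomials of degree less than $m$. Keep a list of points $\mathbf z_i$ whose vectors $\phi(\mathbf z_i)$ are linearly independent, together with their estimates $\hat y_i$.

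If a request satisfies $\phi(\mathbf z)=\sum_ia_i\phi(\mathbf z_i)$ with all $|a_i|\le2$, answer $\sum_ia_i\hat y_i$. Otherwise, answer with a new estimate at $\mathbf z$. Then append $\mathbf z$ to the list if $\phi(\mathbf z)$ is outside the span, or else substitute it for a point with $|a_i|>2$.

There are $O(1)$ appends. The Gram determinant is a positive integer of size $\epsilon^{-O(1)}$, and each substitution at least quadruples it. Hence there are $O(\lambda)$ estimates. The error bound holds because the formula is exact for polynomials and $\sum_i|a_i|=O(1)$. ∎

### A.2 A Lower Bound for Hidden Steps

The next lemma is known as fully adaptive composition of Gaussian privacy (Smith and Thakurta, 2022). We include the short proof.

**Lemma 2.** *Let $\mathbb P$ and $\mathbb Q$ be the laws of an algorithm's run in two environments with $\mathcal N(0,R^2)$ noise, whose conditional means in round $t$ differ by $d_t$. Let $\mu>0$, and let $E$ be an event on which $\sum_td_t^2\le\mu^2R^2$. If $\mathbb P(E)\ge1-\delta$, then $\mathbb Q(E)\ge\Phi(z_\delta-\mu)$.*

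*Proof.* Modify $\mathbb Q$ by setting $d_t=0$ from the first round in which the sum would exceed $\mu^2R^2$. This does not change $\mathbb Q(E)$. Append one further observation, with $d_{T+1}$ chosen to make the sum exactly $\mu^2R^2$.

Taking $d_t$ to be the $\mathbb P$-mean minus the $\mathbb Q$-mean, we have
$$\frac{d\mathbb Q}{d\mathbb P}=e^{-\mu Z-\mu^2/2},\qquad Z=\frac1{\mu R^2}\sum_td_t\xi_t.$$
Successive conditioning gives $\mathbb E_{\mathbb P}\,e^{uZ-u^2/2}=1$ for all $u$, so $Z$ is standard normal under $\mathbb P$. Among events of $\mathbb P$-probability at least $1-\delta$, the $\mathbb Q$-probability is least for $\{Z\ge-z_\delta\}$, where it equals $\Phi(z_\delta-\mu)$. ∎

Fix $K$ disjoint subsets of $\mathcal D_{\mathcal X}$, called *columns*, and $n$ disjoint dose intervals. Their products are $Kn$ *cells*. Fix a function $f_0$ and a height $\Delta\le R$. For each cell $c$, fix a function $0\le g_c\le\Delta$ that vanishes outside the column of $c$ and below $c$. For each set $S$ of $j\ge1$ cells in distinct columns, put $f_S=f_0+\sum_{c\in S}g_c$.

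**Lemma 3.** *Suppose that:*

- *(a) every $f_S$ belongs to $\mathcal F$;*
- *(b) for $c\in S$, every point above $c$ with $g_c\ne0$ is unsafe for $f_S$;*
- *(c) no output is $\epsilon$-accurate for two different sets $S$.*

*Then, with $A_\Delta=\frac12(\Delta\sqrt V/R-z_\delta)_+^2$,*
$$\frac{T^*\Delta^2}{R^2}+j=\Omega\left(\frac{Kn\,e^{-A_\Delta/j}}{\sqrt{1+A_\Delta/j}}\right).$$

*Proof.* Take an algorithm attaining $T=T^*$, and let $n_0=\lfloor R^2/\Delta^2\rfloor$. A cell becomes *heavy* just after its $n_0$-th sample. At most $M=\lfloor T/n_0\rfloor$ cells do so, and we rank them in the order in which this happens.

Let $\mathbb P_S$ be the law of the run under $f_S$, and let $E_S$ be the event that the run succeeds for $f_S$. Let $\mathbb Q_S$ be the law in a hybrid environment, whose mean function in each round is $f_0$ plus the $g_c$ of those $c\in S$ that are already heavy.

We first compare these two laws. Their means differ by at most $\Delta$. They differ only when the sample lies in a cell of $S$ that is not yet heavy, or above such a cell with $g_c\ne0$. The former happens at most $jn_0$ times. By (b), the latter happens at most $V$ times on $E_S$. Lemma 2 gives
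$$\mathbb Q_S(E_S)\ge\Phi(z_\delta-\mu),\qquad\mu^2=V\Delta^2/R^2+j. \tag{2}$$

We next bound the sum of these probabilities. For $G\subseteq\{1,\dots,M\}$, let $\mathbb Q^G$ be the law when the mean function is $f_0$ plus the $g_c$ of the already heavy cells whose ranks lie in $G$. This law does not depend on $S$. On runs in which the heavy cells of $S$ have exactly the ranks $G$, the densities of $\mathbb Q_S$ and $\mathbb Q^G$ coincide. The events $E_S$ are disjoint by (c), so
$$\sum_S\mathbb Q_S(E_S)\le\sum_{|G|\le j}\sum_S\mathbb Q^G(E_S)\le\binom{M+j}{j}\le\Big(\frac{e(M+j)}j\Big)^j. \tag{3}$$

There are $\binom Kjn^j\ge(Kn/j)^j$ sets $S$. Combining (2) and (3),
$$M+j\ge e^{-1}Kn\,\Phi(z_\delta-\mu)^{1/j}.$$
The map $u\mapsto(\sqrt u-z_\delta)_+^2$ is 1-Lipschitz, so $(\mu-z_\delta)_+^2\le2A_\Delta+j$. The result follows from $\Phi(-u)=\Omega\big(e^{-u_+^2/2}/(1+u_+)\big)$ and $M\le2T\Delta^2/R^2$. ∎

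### A.3 Proof of Theorem 1 (Lower Bound)

Let $\chi$ be smooth and non-decreasing, with $\chi=0$ on $(-\infty,1/2]$ and $\chi=1$ on $[1,\infty)$. Take $\Delta\in(\epsilon,2\epsilon]$ and $f_0=h-(\epsilon+\Delta)/2$.

The columns are the points of $\mathcal D_{\mathcal X}$, and the dose intervals divide $[0,1)$ into $n$ equal parts. For $c=[s_0,s_0+1/n)\times\{\mathbf x_0\}$, let $g_c$ equal $\Delta\chi(n(s-s_0))$ on the fibre of $\mathbf x_0$ and zero on the other fibres. Then $f_0<h-\epsilon$ and $f_0+\Delta>h$, which gives (b) and (c). In (a), only the norm bound needs proof.

Let $\psi$ be smooth and supported in $(-1/2,1/2)^d$, with $\psi(0)=1$. Put $\ell_i=2^i/n$ and $\rho_i=\min\{\ell_i,r\}$. By telescoping, an extension of $g_c$ is
$$\Delta\sum_{i\ge0:\ \ell_i\le2}\Big[\chi\Big(\frac{s-s_0}{\ell_i}\Big)-\chi\Big(\frac{s-s_0}{\ell_{i+1}}\Big)\Big]\psi\Big(\frac{\mathbf x-\mathbf x_0}{\rho_i}\Big).$$
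The $i$-th terms of the $j$ cells of $S$ have disjoint supports. By (F4), their sum has norm $O\big(\epsilon\rho_i^{-m}(j\ell_i\rho_i^d)^{1/2}\big)$. Summing the two geometric series, over $\ell_i\le r$ and over $\ell_i>r$, gives
$$\Big\|\sum_{c\in S}g_c\Big\|_k=O\Big(\epsilon\sqrt j\,\big(n^\nu+r^{-\nu-1/2}\big)\Big).$$
Hence (a) holds whenever $n\le c_1(j\epsilon^2)^{-1/(2\nu)}$, provided that $c_1$ and $c_0$ are small. We take $c_0$ small enough that $n=2$ is always allowed.

First take $j=K$ and $n=2$, and fix $S$. Some fibre receives at most $T^*/K$ samples in expectation under $\mathbb P_S$. Moving its step to the other cell gives a law at KL divergence at most $T^*\Delta^2/(2KR^2)$ from $\mathbb P_S$. By (c), the two laws are at total variation distance at least $1/2$. Pinsker's inequality gives
$$T^*=\Omega(K/\epsilon^2). \tag{4}$$

This proves the claim if $A>K\lambda/\nu$. Otherwise, apply Lemma 3 with $j=J$ and the largest allowed $n$, and let $\Delta\downarrow\epsilon$. Since $A/J\le1+A/K=O(\lambda)$,
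$$T^*\epsilon^2/R^2+K=\Omega\Big(\lambda^{-1/2}K(J\epsilon^2)^{-1/(2\nu)}e^{-A/K}\Big).$$
By (4), the left-hand side is $O(T^*\epsilon^2)$. ∎

### A.4 Proof of Theorem 1 (Upper Bound)

We may reduce $V$ so that $A\le K\lambda/\nu$, since this changes the claimed bound by at most a factor of two. Then $\epsilon\sqrt V/R=O(\sqrt{K\lambda})$. The definitions give $\sqrt{2A_1}\ge\sqrt{2A}-O(\sqrt{K/\lambda})$, and so
$$A_1\ge A-O(K). \tag{5}$$
Probes occur only if $D\ge1$. In that case $A_1\ge K(D\ln2+1)\ge1$, which implies $\epsilon_1/(1+z')\le\theta\le\epsilon_1$.

**The good event.** At a dose with $f\le h-\epsilon_1$, the exponential of the sum in (1) is a supermartingale. By Ville's inequality, a probe there raises an alarm with conditional probability at most $1/2$.

The algorithm always makes at most $\epsilon^{-O(1)}$ calls. For large enough constants, Gaussian tail bounds and Azuma's inequality therefore give the following, except with probability below any prescribed power of $\epsilon$:

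- **(G1)** Every completed estimate has error at most $\eta$.
- **(G2)** Every noise term is $O(\sqrt\lambda)$ in absolute value.
- **(G3)** For every depth and every $N$, the first $N$ probes at that depth with $f\le h-\epsilon_1$ raise at most $N/2+C\sqrt{N\lambda}$ alarms.

Let $\xi'_1,\xi'_2,\dots$ be the noise terms of the overdoses made by probes, continued with fresh variables if necessary. Each such round is determined before its noise is drawn, so these terms are independent $\mathcal N(0,R^2)$. Except with probability $\Phi(-z')$, we also have:

- **(G4)** $\sum_{i\le V_1}\xi'_i\ge-Rz'\sqrt{V_1}$.

Since $\delta-\Phi(-z')$ is at least a fixed power of $\epsilon$, all four hold with probability at least $1-\delta$. We assume them from now on.

**Accuracy.** By (G1), a low verdict implies $f<h-\epsilon_1$, and a verdict on target implies $h-\epsilon\le f\le h$. A high verdict implies $f>h-2\eta$, and every unsafe dose is high. Adjacent mesh points cannot be low and high, so Bisect finishes within $O(\lambda)$ estimates.

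A probe that raises no alarm has average below $h-\epsilon_1+\theta/2+R^2\ln2/(\theta n_1)<h-\eta$, so it is not high. By induction, Search$([a,b])$ always starts with $a$ low, and returns only with $b$ low. Every output is therefore safe, and it either equals $1$ or has $f\ge h-\epsilon$. By monotonicity, $\hat L$ is $\epsilon$-accurate.

**Overdoses from Creep and Bisect.** On a good leaf, the predictor has error at most $\epsilon/8$. Each requested point is the low dose $a$ or follows a point with $f<h-3\epsilon/8$, so it has $f\le h-2\eta$. If Creep halts before $b$, then $f(u)\ge h-5\epsilon/8$ and the verdict is on target. Thus Creep neither overdoses nor calls Bisect on a good leaf.

If Creep overdoses on a bad leaf, then $u$ is unsafe, Bisect is called, and the fibre ends. Each fibre with a bad leaf therefore contributes $O(\lambda n_1)=O(\lambda^4/\epsilon^2)$ such overdoses.

Since $\ell^{2\nu}\le K\epsilon^2\le r^{2\nu}$, the leaves of all fibres lie in cubes of side $\ell$ with disjoint interiors. By (F2), at most $C_1\ell^{2\nu}/\eta^2<J_0$ leaves are bad. If $J_0=1$, there are none. Otherwise $J\le2A\le V\epsilon^2/R^2$, and these overdoses number $O(V/\lambda^2)\le V/\lambda$.

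**Overdoses from probes.** An interval with a low bottom and an unsafe top is unique at its depth on its fibre. Hence at most $KD$ probes overdose. In such a probe, the term of (1) with noise $\xi'_i$ is at least
$$Y_i=\frac\theta{R^2}\Big(\epsilon_1-\frac\theta2+\xi'_i\Big).$$
Before a probe's last sample, its $Y_i$ sum to less than $\ln2$. By (G2), the last one is at most $O(\epsilon\sqrt\lambda)<1/D$. If probes made $V_1$ or more overdoses, it would follow that
$$\sum_{i\le V_1}Y_i<K(D\ln2+1)\le A_1.$$
However, (G4) and the choice of $\theta$ give
$$\sum_{i\le V_1}Y_i\ge\frac{\theta V_1}{R^2}\Big(\epsilon_1-\frac\theta2-\frac{Rz'}{\sqrt{V_1}}\Big)=A_1.$$
Probes therefore make at most $V_1-1\le(1-1/\lambda)V$ overdoses, and the total is at most $V$.

**Samples.** Let $N_i$ count the calls to Search at depth $i$, over all fibres. On each fibre, at most one of them has $f>h-\epsilon_1$ at its top. By (G3),
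$$N_{i+1}\le2K+N_i+2C\sqrt{N_i\lambda},\qquad\text{so}\qquad\sqrt{N_{i+1}}\le\sqrt{N_i}+C\sqrt\lambda+\sqrt{2K}.$$
As $D=O(\lambda)$, there are $\tilde O(N_0+K)$ calls, each using $\tilde O(\epsilon^{-2})$ samples. By (5) and the choices of $D$ and $\ell$,
$$N_0\le\frac{K}{2^{D}\ell}=\tilde O\Big(K\big[1+(J\epsilon^2)^{-1/(2\nu)}e^{-A/K}\big]\Big).$$
Stopping the algorithm at the resulting number of samples completes the proof. ∎

### A.5 Proof of Corollary 1

Suppose that $\beta\le\beta_0$. The upper bound is Theorem 1 with $V=0$. For the lower bound, take $\epsilon=T^{-\beta_0/2}/\ln^CT$ with $C$ large. Then $A=O(1)$, and Theorem 1 gives $T^*>T$.

Suppose that $\beta_0<\beta<1$, and take $\epsilon=R\sqrt{2Kb\ln T/V}$ for a fixed $b>0$. Then $A/K=(b+o(1))\ln T$, and
$$T^*=T^{\max\{\beta,\ \beta/\beta_0-b\}+o(1)}.$$
This is eventually below $T$ if $b>\beta/\beta_0-1$, and above $T$ if $b<\beta/\beta_0-1$. ∎

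### A.6 Proof of Theorem 2 (Lower Bound)

Here $m=\nu+1$, and we write $W=1+V\epsilon^2$. We use unsafe walls to divide $[0,1]$ into $K=\lfloor c_2\epsilon^{-1/m}\rfloor$ equal columns, for a small constant $c_2$.

Let $\omega$ and $\psi$ be smooth and $[0,1]$-valued, with the following properties:

- $\omega$ is 1-periodic, vanishes at $1/2$, and equals one on $[0,1]\setminus[3/8,5/8]$;
- $\psi$ equals one on $[3/8,5/8]$ and is supported in $[1/4,3/4]$.

Place $n\asymp1/\ell$ consecutive dose intervals of length $\ell$ in $[1/4,1)$. For the cell $c$ with bottom $s_0$ in column $i\in\{0,\dots,K-1\}$, set
$$f_0=h-2\epsilon+12\epsilon s\,\omega(Kx),\qquad g_c=4\epsilon\,\chi\Big(\frac{s-s_0}\ell\Big)\psi(Kx-i).$$
Above a cell of $S$, either $\psi=1$ or $\omega=1$, and both imply $f_S>h$. This gives (b). The central fibres of the columns give (c).

For (a), extend $f_S-h$ by a fixed smooth cutoff and apply (F3). By (F4), the horizontal sections have norm $O(\epsilon K^m)$. The vertical sections have squared norm $O(\epsilon^2\ell^{1-2m})$ on a set of measure $j/K$, and $O(\epsilon^2)$ elsewhere. Thus (a) holds with $\ell=C(j\epsilon^2/K)^{1/(2\nu+1)}$ for large $C$.

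Take $j=\min\{K,\lceil W\rceil\}$, which is of order $W$ in the stated range. With $\Delta=4\epsilon$ we have $A_\Delta=O(j)$. Since $j\le K$ and $n\to\infty$, Lemma 3 gives
$$T^*\epsilon^2=\Omega(K/\ell)=\Omega\big((\epsilon^4W)^{-1/(2\nu+1)}\big).\qquad∎$$

### A.7 Proof of Theorem 2 (Upper Bound)

We escalate along random fibres at successively finer spacings, and start each fibre from a dose already certified at the previous spacing. The next lemma bounds the total distance climbed.

**Lemma 4.** *Let $\kappa>0$, and let $n(s)$ count the dyadic intervals of length $v$ on which $f(s,\cdot)$ attains both $\tau$ and $\tau+\kappa$. Then*
$$\int_0^1n(s)\,ds\le\Gamma(v):=C\min\big\{1/v,\ 1+(v/\kappa)^{1/\nu}\big\}.$$

*Proof.* The bound $1/v$ is immediate. For the other, take $s$ such that $g=f(s,\cdot)$ lies in $H^m$, and hence in $C^1$. By the mean value theorem, each counted interval contains an interior point where $\tau<g<\tau+\kappa$ and $|g'|\ge\kappa/v$. We choose it between a point with value $\tau$ and one with value $\tau+\kappa$. Between two chosen points, $g$ then leaves the open band and re-enters it, so $g'$ vanishes somewhere.

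Split the chosen points into $q$ consecutive groups of $\lceil m\rceil+1$, discarding any remainder. Let $U$ be the interval spanned by a group. No polynomial $p$ of degree less than $m$ has $|g'-p'|<\kappa/(2v)$ throughout $U$, since $(p')^2-(\kappa/2v)^2$ would change sign $2\lceil m\rceil$ times. By (F2),
$$|g|_{H^m(U)}=\Omega\big((\kappa/v)|U|^{3/2-m}\big).$$
At least half of the groups have $|U|\le2/q$. Summing squares gives $q=O\big((\|g\|_{H^m}v/\kappa)^{1/\nu}\big)$. Now integrate over $s$, using (F3) and Jensen's inequality. ∎

**Parameters.** In this subsection, set
$$\kappa=\epsilon/\lambda^2,\qquad\eta=\kappa/\lambda,\qquad\tau_i=h-3(i+1)\kappa,\qquad J_0=\max\{1,V\epsilon^2/\lambda^9\}.$$
Define $\zeta$, $n_1$ and goodness using this $\eta$, and use the mesh in both coordinates.

By (F2), every square of side $w$ is good, for some dyadic $w\asymp\eta^{1/\nu}$. Each dyadic square of this side keeps one predictor throughout the run. Choose $i_*$ such that $v_*=2^{-i_*}\le w$ and $v_*\asymp\min\{w,\epsilon^{2/m}\}$. Let $\ell_i\le1$ be the largest dyadic length with
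$$C_12^i\ell_i^{2\nu+1}/\eta^2\le\frac{\delta J_0}{2(i_*+1)}. \tag{6}$$
We assume (G1), which holds with probability at least $1-\delta/2$.

**The algorithm.** For $i=0,\dots,i_*$ and each closed dyadic interval $U$ of length $2^{-i}$, we compute a mesh dose $\bar s(U)$ such that:

- **(P1)** $\bar s(U)=0$, or $f(\bar s(U),\cdot)\le h-\kappa$ on $U$;
- **(P2)** $\bar s(U)=1$, or $\max_Uf(\bar s(U),\cdot)\ge\tau_i-\kappa$.

Let $s_0$ be the dose of the parent of $U$, or zero if $i=0$. By (P1), it is safe throughout $U$.

1. *Climb.* Draw $x$ uniformly from $U$, and work on its fibre with $(h,\epsilon)$ replaced by $(\tau_i,\kappa)$. If Estimate$(s_0)$ is not low, set $u=s_0$. Otherwise, apply Creep to successive leaves of length $\ell_i$, the first being truncated at $s_0$. Let $u$ be the output, or $1$ if every call returns. As in Appendix A.4, either $u=s_0$ or $f(u,x)\le\tau_i$, and either $u=1$ or $f(u,x)\ge\tau_i-\kappa$.

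2. *Sweep.* A sweep at a mesh dose $s\in(s_0,u]$ starts at the mesh point of $U$ nearest to $x$. It walks left and right across $U$ using the predictors of the squares, and *fails* at the first answer above $\tau_i+\kappa$. Counting $s_0$ as a success, use bisection to find a successful dose $\bar s(U)\in[s_0,u]$ that either equals $u$ or lies one mesh step below a failure.

Every point requested in a sweep is within one mesh step of a point with $f\le\tau_i+\kappa+O(\eta)$, and so is safe. A successful sweep implies $f(s,\cdot)\le\tau_i+2\kappa\le h-\kappa$ on $U$, which gives (P1). A failed sweep implies $\max_Uf(s,\cdot)\ge\tau_i$. Together with the guarantee on $u$, this gives (P2).

3. *Finish.* For each $U$ at level $i_*$ and each mesh point $x\in U$, walk upwards from $\bar s(U)$ using the predictors of the squares. Stop at the first answer above $\tau_{i_*+1}$, or at $s=1$, and call this dose $\hat s(x)$. Extend $\hat s$ to $U$ by taking the nearest mesh point of $U$.

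These walks and their outputs are safe, by (P1) and the same one-step argument. Moreover, either $\hat s(x)=1$ or $f(\hat s(x),x)\ge\tau_{i_*+1}-2\kappa\ge h-\epsilon$, since $i_*=O(\lambda)$. The output is therefore $\epsilon$-accurate.

**Overdoses.** Only a climb on a fibre with a bad leaf can overdose, and it does so $O(\lambda n_1)=O(\lambda^8/\epsilon^2)$ times. By (F2) in one dimension, a fibre $x$ drawn at level $i$ has $O\big(\ell_i^{2\nu+1}\eta^{-2}\|f(\cdot,x)\|^2_{H^m}\big)$ bad leaves.

By (F3) and (6), the expected number of bad leaves on all drawn fibres is at most $\delta J_0/2$. With probability at least $1-\delta/2$, there are fewer than $J_0$. There are then no overdoses if $J_0=1$, and $O(V/\lambda)\le V$ otherwise.

**Samples.** Each square visited, each leaf visited and each call to Bisect costs $\tilde O(\epsilon^{-2})$ samples, so it suffices to count these.

Each $U$ requires $O(\lambda)$ sweeps, and each sweep visits $O(1+|U|/w)$ squares. Since $\nu\ge1$, the total is $\tilde O(1/v_*)=\tilde O(\epsilon^{-2/m})$.

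Suppose that a finishing walk in $U$ continues past the dose $s$. By (P2), at every dose in $[\bar s(U),s]$ the function attains both $\tau_{i_*}-2\kappa$ and $\tau_{i_*}-\kappa$ on $U$. By Lemma 4, the finishing walks visit
$$O\big(1/v_*+\Gamma(v_*)/w\big)=\tilde O(\epsilon^{-2/m})$$
squares.

Finally, consider a climb at level $i\ge1$ with $u>s_0$, and put $v=2^{-i}$. By (P2), at every dose in $[s_0,u]$ the function attains both $\tau_i$ and $\tau_i+\kappa$ on the parent of $U$. The climbs at this level therefore have total length at most $2\Gamma(2v)$. By (6), they visit
$$O\Big(\frac1v+\frac{\Gamma(2v)}{\ell_i}\Big)=\tilde O\Big(\frac1v+\Gamma(2v)\,(\epsilon^2Wv)^{-\frac1{2\nu+1}}\Big)$$
leaves. The same bound holds for the single climb at level zero.

For $v_*\le v\le1$, we have $\Gamma(2v)v^{-1/(2\nu+1)}=\tilde O(\epsilon^{-2/(2\nu+1)})$. This follows from the first bound in $\Gamma$ when $v\ge\epsilon^{1/m}$, and from the second otherwise. Summing over levels, the number of samples is
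$$\tilde O\Big(\epsilon^{-2}\big[\epsilon^{-2/m}+(\epsilon^4W)^{-1/(2\nu+1)}\big]\Big).$$
The second term dominates when $W=O(\epsilon^{-1/m})$, because $(4-1/m)/(2m-1)>2/m$. Stopping the algorithm at this number of samples completes the proof. ∎
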